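# Analyzing Discrete Langevin Samplers via an Effective Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li and Zhang (2026a) concerns cDULA, an unadjusted discrete Langevin sampler with a continuous intermediate step. For log-quadratic targets, it asserts reversibility, convergence of the stationary law to the target, and a bound on the bias. The published statement is false, as we show by example, and its authors have since revised it (Li and Zhang, 2026b). We give a short, self-contained proof of the full revised theorem, with explicit constants and for all stepsizes. The intermediate step is absorbed into the energy, after which the bias bound follows by keeping only the diagonal entry in each row sum of a symmetric matrix. A further short argument proves the same convergence rate for the projected sampler, which the revised theorem leaves out.

## 1. Introduction

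Discrete Langevin samplers use one gradient evaluation to update every coordinate of a discrete state (Zhang et al., 2022). Without a Metropolis–Hastings step they are biased, so their basic guarantee is a bound on the distance between the stationary law and the target. Theorem 1 of Li and Zhang (2026a) states such a guarantee for cDULA, which takes a continuous gradient step before each discrete update.

That theorem cannot be proved as printed. Its bias bound is false, and its reversibility claim fails when the intermediate point is projected. The authors' revision (Li and Zhang, 2026b, Theorem 1) drops the projection, adds a missing term to the bound, and leaves the constant unspecified. We prove this revised theorem in full. We also prove the remaining true claim of the original, namely convergence with projection.

Our contributions are the following:

- We prove the revised theorem from two identities and one pointwise lower bound, using no external theorem. The resulting bound is explicit and holds for all stepsizes (Theorem 1, proved in Appendix B).
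- We extend the convergence statement and its rate to every closed convex projection set (Theorem 2).
- We give three counterexamples, showing that each of the three changes to the published statement is needed (Section 4).

## 2. Preliminaries

Throughout, the target is log-quadratic:

$$\pi(x)=\frac{e^{U(x)}}{Z},\qquad U(x)=x^\top Wx+b^\top x,\qquad x\in\Theta\subseteq\prod_{i=1}^d\Theta_i .$$

Here $W$ is symmetric with least eigenvalue $\lambda_{\min}$. Each $\Theta_i\subset\mathbb R$ is finite, and its points are at least $1$ apart. Li and Zhang (2026a, Appendix H) use the same normalization, and Section 3.2 treats other spacings. We write $\|\cdot\|$ for the Euclidean or operator norm, $\operatorname{osc}f=\max_\Theta f-\min_\Theta f$, and $G=\max_\Theta\|\nabla U\|$.

**Langevin Proposals with an Intermediate Step** Fix $\alpha>0$, $\alpha_0\ge0$ and a closed convex set $K\supseteq\Theta$. From $x\in\Theta$, cDULA computes

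$$x^c=\operatorname{Proj}_K\Big(x+\frac{\alpha_0}{2}\nabla U(x)\Big),\qquad m(x)=x^c+\frac\alpha2\nabla U(x^c),$$

and moves to $y\in\Theta$ with probability

$$q(y\mid x)\propto\exp\Big(-\frac{\|y-m(x)\|^2}{2\alpha}\Big).\tag{1}$$

All transitions are positive, so there is a unique stationary law $\pi_{\alpha,\alpha_0}$. The sampler is *unprojected* if $K=\mathbb R^d$. For $\alpha_0=0$ it is the sampler DULA of Zhang et al. (2022), whatever $K$ is.

**The Two Versions of the Theorem** Put

$$\varepsilon=\exp\Big(-\frac1{2\alpha}-\frac{(\alpha+\alpha_0)\lambda_{\min}}{2\alpha}\Big).$$

Both versions assert that $q$ is reversible and that $\pi_{\alpha,\alpha_0}\to\pi$ as $\alpha\to0$ with $\alpha_0=o(\alpha)$. The published version also asserts

$$\|\pi_{\alpha,\alpha_0}-\pi\|_1\le cZ\varepsilon,\tag{2}$$

for an explicit $c$ that equals $1$ when $W=0$. The revised version concerns the unprojected sampler and asserts instead that, for sufficiently small $\alpha$,

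$$\|\pi_{\alpha,\alpha_0}-\pi\|_1\le C\Big(\frac{\alpha_0}{\alpha}+\varepsilon\Big),\qquad C=C(\Theta,W,b).\tag{3}$$

**Two Elementary Inequalities** Let $\mu,\nu$ be probability distributions on $\Theta$. Since $\sum\nu e^f$ lies between $e^{\min f}$ and $e^{\max f}$,

$$\mu\propto\nu e^{f}\quad\Longrightarrow\quad e^{-\operatorname{osc}f}\,\nu\le\mu\le e^{\operatorname{osc}f}\,\nu.\tag{4}$$

Since $\|\mu-\nu\|_1=2\sum(\nu-\mu)_+$, for $t\ge0$ we have

$$\mu\ge e^{-t}\nu\quad\Longrightarrow\quad\|\mu-\nu\|_1\le2(1-e^{-t})\le2t.\tag{5}$$

## 3. Theoretical Analysis via an Effective Energy

We first locate the difficulty in the published argument. We then state the result for the unprojected sampler and extend it to the projected one.

### 3.1. The Limitation of the Published Argument

Li and Zhang (2026a, Appendix H) expand the proposal in terms of $U$ and take the stationary law to be $\pi$ reweighted by a state-dependent normalizer. They compute the limit of that normalizer, bound a cross term between $\nabla U(x)$ and $\nabla U(y)$ by Hölder's inequality, and estimate a ratio of sums separately from above and from below.

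In their detailed-balance expression, $U(x)$ and $U(y)$ have the coefficients $(\alpha-\alpha_0)/(2\alpha)$ and $(\alpha+\alpha_0)/(2\alpha)$. For nonconstant $U$ it is therefore symmetric only at $\alpha_0=0$. Both this asymmetry and the cross term disappear if one expands in terms of the **effective energy**

$$V=\Big(1+\frac{\alpha_0}{\alpha}\Big)U+\frac{\alpha_0}{4}\|\nabla U\|^2.\tag{6}$$

We write $\pi_V\propto e^V$ for the corresponding distribution on $\Theta$.

### 3.2. The Unprojected Log-Quadratic Case

**Theorem 1.** *Let $K=\mathbb R^d$, $\alpha>0$ and $\alpha_0\ge0$. Then:*

i. *The chain (1) is reversible.*

ii. *Its stationary law satisfies $\|\pi_{\alpha,\alpha_0}-\pi_V\|_1\le6d\varepsilon$ and*

$$\|\pi_{\alpha,\alpha_0}-\pi\|_1\le\Big(2\operatorname{osc}U+\frac{\alpha G^2}{2}\Big)\frac{\alpha_0}{\alpha}+6d\varepsilon.\tag{7}$$

*In particular, $\pi_{\alpha,\alpha_0}\to\pi$ as $\alpha\to0$ with $\alpha_0=o(\alpha)$.*

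Theorem 1 contains the revised theorem: for all $\alpha\le1$ it gives (3) with $C=\max\{2\operatorname{osc}U+G^2/2,\ 6d\}$. It also shows what is true in (2). The stationary law is exponentially close to $\pi_V$, with a prefactor that does not depend on $W$ or $b$, and the term in $\alpha_0/\alpha$ bounds the distance from $\pi_V$ to $\pi$.

If the points of each $\Theta_i$ are at least $s>0$ apart, the same proof gives the theorem with $\varepsilon^{s^2}$ in place of $\varepsilon$. Reversibility and convergence therefore hold on every finite domain.

### 3.3. Extension to Projected Intermediates

Projection can destroy reversibility, but the convergence rate survives. Let $D$ be the Euclidean diameter of $\Theta$.

**Theorem 2.** *For every closed convex $K\supseteq\Theta$, $\alpha>0$ and $\alpha_0\ge0$,*

$$\|\pi_{\alpha,\alpha_0}-\pi\|_1\le2|\Theta|DG\,(1+\alpha\|W\|)\frac{\alpha_0}{\alpha}+6d\exp\Big(-\frac1{2\alpha}-\frac{\lambda_{\min}}2\Big).$$

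For $\alpha_0\le\alpha\le1$, the last exponential is at most $e^{|\lambda_{\min}|/2}\varepsilon$. Hence (3), and with it the convergence claim of the published theorem, holds for the projected sampler as well. The proof is in Appendix C.

## 4. Counterexamples

### 4.1. The Term $\alpha_0/\alpha$ Is Necessary

Take $\Theta=\{0,1\}$, $U(x)=x$ and $\alpha_0=\alpha^2$ with $\alpha\le1$. Set $j=1$ if $K=\mathbb R$ and $j=0$ if $K=[0,1]$. Then $m(0)=(\alpha+\alpha_0)/2$ and $m(1)=1+(\alpha+j\alpha_0)/2$. With $\sigma(t)=e^t/(1+e^t)$, Equation (1) gives

$$q(1\mid0)=\sigma\Big(-\frac1{2\alpha}+\frac{1+\alpha}2\Big),\qquad q(0\mid1)=\sigma\Big(-\frac1{2\alpha}-\frac{1+j\alpha}2\Big).$$

The stationary log-odds are

$$\log\frac{q(1\mid0)}{q(0\mid1)}=1+\frac{(1+j)\alpha}{2}+O(e^{-1/(2\alpha)}),$$

while those of $\pi$ equal $1$. Thus $\|\pi_{\alpha,\alpha_0}-\pi\|_1\sim(1+j)\sigma'(1)\,\alpha$ as $\alpha\to0$. The right side of (2) is $(1+e)e^{-1/(2\alpha)}$, so (2) fails for all small $\alpha$, with or without projection.

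### 4.2. The Prefactor $Z$ Fails Even for $\alpha_0=0$

Take $\Theta=\{0,1\}^{25}$, $U(x)=-(\log25)\sum_ix_i$ and $\alpha_0=0$. Then $Z=(26/25)^{25}<e$ and $\varepsilon=e^{-1/(2\alpha)}$. The matrix $S$ in (8) below is the 25-fold tensor power of

$$\begin{pmatrix}1&\varepsilon/5\\ \varepsilon/5&1/25\end{pmatrix}.$$

By (9),

$$\pi_{\alpha,0}(0)=\Big(\frac{25+5\varepsilon}{26+10\varepsilon}\Big)^{25}=\frac1Z\Big(1-\frac{60}{13}\varepsilon+O(\varepsilon^2)\Big).$$

Since $\pi(0)=1/Z$, the bias is at least $2|\pi_{\alpha,0}(0)-\pi(0)|\sim120\varepsilon/(13Z)$. This exceeds $Z\varepsilon$ for small $\alpha$, because $120/13>e^2>Z^2$. The example also refutes the prefactor $Z$ in Theorem 5.1 of Zhang et al. (2022). By Theorem 1, the prefactor $6d$ is valid there.

### 4.3. Projection Can Destroy Reversibility

Take $\Theta=\{0,1\}^2$, $K=[0,1]^2$, $U(x)=x_1x_2-x_1$ and any $\alpha,\alpha_0\in(0,1]$. Writing $e_1,e_2$ for the unit vectors, we find

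$$m(0)=\Big(-\frac\alpha2,0\Big),\qquad m(e_2)=e_2,\qquad m(e_1)_2=\frac{\alpha+\alpha_0}{2}-\frac{\alpha\alpha_0}{4}.$$

The kernel (1) has the form $f(x)g(y)\exp(y^\top m(x)/\alpha)$. The factors $f$ and $g$ cancel in the ratio

$$\frac{q(e_1\mid0)\,q(e_2\mid e_1)\,q(0\mid e_2)}{q(e_2\mid0)\,q(e_1\mid e_2)\,q(0\mid e_1)}=\exp\Big(\frac{\alpha_0(2-\alpha)}{4\alpha}\Big)\ne1.$$

Detailed balance would force this ratio to be $1$ (Kolmogorov's cycle condition).

## 5. Conclusions

For a log-quadratic target, unprojected cDULA is exactly DULA run on the effective energy (6). This identity and a one-sided estimate prove the revised theorem of Li and Zhang with explicit constants. The published bound (2) is false, while the revised bound (3) holds with or without projection.

## A. Related Work

**Bias of Discrete Langevin Samplers** The closest works are Zhang et al. (2022), who treat $\alpha_0=0$, and Li and Zhang (2026a,b). The exact Taylor expansion that puts the proposal in the locally balanced form of Zanella (2020) comes from this line of work. The corrected form (3) is due to Li and Zhang (2026b). We did not have access to the supplementary appendix of that revision, so our comparison of proofs is with the published version. Gissler et al. (2026) bound the Wasserstein bias of DULA with a modified score, under a weak-dependence assumption.

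**Symmetric Pair Weights** Writing the stationary law of a parallel update as the marginal of a symmetric pair weight is a standard device for probabilistic cellular automata. Dai Pra et al. (2012) use it for Ising models and control the bias by a variance estimate. Under Dobrushin's condition they obtain a better dependence on dimension than ours. Relative to the arguments we could compare, our simplification consists of the reduction to (6) and the one-sided estimate (11), which needs no condition on the interaction. The squared-gradient term in (6) resembles the modified loss in backward error analysis of gradient descent (Barrett and Dherin, 2021).

**Perturbation of Markov Chains** The comparison used for Theorem 2 is an instance of the entrywise perturbation principle of O'Cinneide (1993); see also Maes and Netočný (2012). We prove the case we need directly.

## B. Proof of Theorem 1

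*Proof.* **Reversibility.** We have $\nabla U(x^c)=(I+\alpha_0W)\nabla U(x)$ and $\nabla\|\nabla U\|^2=4W\nabla U$. Therefore

$$m(x)=x+\frac{\alpha+\alpha_0}{2}\nabla U(x)+\frac{\alpha\alpha_0}{2}W\nabla U(x)=x+\frac\alpha2\nabla V(x).$$

With $z=y-x$, Equation (1) becomes $q(y\mid x)\propto\exp\big(\tfrac12\nabla V(x)^\top z-\tfrac1{2\alpha}\|z\|^2\big)$. As $V$ is quadratic,

$$\nabla V(x)^\top z=V(y)-V(x)-z^\top Hz,\qquad H=\Big(1+\frac{\alpha_0}\alpha\Big)W+\alpha_0W^2 .$$

Hence $q(y\mid x)$ is proportional, as a function of $y$, to

$$S(x,y)=\exp\Big(\frac{V(x)+V(y)}2-\frac{\|z\|^2}{2\alpha}-\frac{z^\top Hz}{2}\Big).\tag{8}$$

Let $T=\sum_{x,y}S(x,y)$. The distribution $x\mapsto\sum_yS(x,y)/T$, multiplied by $q(y\mid x)$, equals $S(x,y)/T$, which is symmetric in $x$ and $y$. So the chain is reversible, and

$$\pi_{\alpha,\alpha_0}(x)=\frac1T\sum_yS(x,y).\tag{9}$$

**Bias.** We may assume $\varepsilon\le1/3$, since otherwise $6d\varepsilon>2$ and both bounds are trivial. The $k$-th point of $\Theta_i$ on either side of $x_i$ is at distance at least $k$ from it, so

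$$\sum_{y\in\Theta}\varepsilon^{\|y-x\|^2}\le\Big(1+2\sum_{k\ge1}\varepsilon^{k}\Big)^d\le(1+3\varepsilon)^d\le e^{3d\varepsilon}.$$

Since $W^2\succeq0$, we have $H\succeq(1+\alpha_0/\alpha)\lambda_{\min}I$. Together with the AM–GM inequality, this gives

$$T\le\sum_{x,y}\frac{e^{V(x)}+e^{V(y)}}2\,\varepsilon^{\|y-x\|^2}\le e^{3d\varepsilon}\sum_xe^{V(x)}.\tag{10}$$

Now keep only the diagonal term $S(x,x)=e^{V(x)}$ in (9). By (10) and then (4),

$$\pi_{\alpha,\alpha_0}(x)\ \ge\ \frac{e^{V(x)}}{T}\ \ge\ e^{-3d\varepsilon}\,\pi_V(x)\ \ge\ e^{-3d\varepsilon-\operatorname{osc}(V-U)}\,\pi(x).\tag{11}$$

By (6), $\operatorname{osc}(V-U)\le\frac{\alpha_0}{\alpha}\operatorname{osc}U+\frac{\alpha_0}4G^2$. Both bounds now follow from (5). The right side of (7) tends to $0$ when $\alpha\to0$ and $\alpha_0=o(\alpha)$. $\square$

## C. Proof of Theorem 2

*Proof.* Let $q_0$, $m_0$ and $\nu=\pi_{\alpha,0}$ be the kernel, center and stationary law for $\alpha_0=0$. Write $\mu=\pi_{\alpha,\alpha_0}$.

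**Comparison of the kernels.** The projection is nonexpansive and fixes $x$, so $\|x^c-x\|\le\alpha_0G/2$. Moreover,

$$w(x):=m(x)-m_0(x)=(I+\alpha W)(x^c-x),\qquad q(y\mid x)\propto q_0(y\mid x)\,e^{y^\top w(x)/\alpha}.$$

As a function of $y$, the last exponent has oscillation at most

$$\delta=\frac{\alpha_0}{2\alpha}DG\,(1+\alpha\|W\|).$$

By (4), $e^{-\delta}q_0\le q\le e^{\delta}q_0$.

**Comparison of the stationary laws.** Let $N=|\Theta|$, and list the states so that $h_k=\mu(x_k)/\nu(x_k)$ is nonincreasing. Then $h_1\ge1$. Fix $k<N$ and put $A=\{x_1,\dots,x_k\}$.

A stationary chain has equal probability flow into and out of $A$. Let $F>0$ be this common flow for $(\nu,q_0)$. The same balance for $(\mu,q)$ gives

$$h_ke^{-\delta}F\le\sum_{x\in A,\,y\notin A}\mu(x)q(y\mid x)=\sum_{x\in A,\,y\notin A}\mu(y)q(x\mid y)\le h_{k+1}e^{\delta}F.$$

Thus $h_{k+1}\ge e^{-2\delta}h_k$ for every $k<N$, and so $\mu\ge e^{-2N\delta}\nu$. By (5), $\|\mu-\nu\|_1\le4N\delta$. Adding the bound on $\|\nu-\pi\|_1$ from Theorem 1 with $\alpha_0=0$ completes the proof. $\square$
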